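# The Price of Bridge Points in Graph-Based Semisupervised Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— A few ambiguous examples can bridge two classes and carry wrong labels across a graph. The deformed graph Laplacian was proposed to suppress such bridge points, but it has no guarantee against them. This paper studies an arbitrary weighted graph on $n$ vertices, of which $s$ unknown vertices have arbitrary edges, weights, and labels. We give a polynomial-time learner whose error bound is within a factor $O(1+s/\log n)$ of the effective-resistance bound available to a learner that is told the bridge points. The factor becomes constant in time $2^{O(s)}\mathrm{poly}(n)$. When smoothness is measured by the number of cut edges, a factor $s^{1/3}$, up to logarithms, is attainable in polynomial time. We then characterize this exponent: an exponent is attainable for graphs if and only if it is attainable for agnostic learning of disjunctions. Finally, one bridge point defeats the deformed Laplacian for all values of its parameters, and no quadratic regularizer chosen from the graph alone has an energy bound polynomial in $s$ and $\log n$.**

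***Index Terms*— Agnostic learning, bridge point, deformed graph Laplacian, generalization bound, random spanning forest, semisupervised learning (SSL).**

## I. Introduction

Graph-based SSL makes up for scarce labels by passing them along the edges of a similarity graph [2]. The unlabeled examples are rarely inspected. Some are outliers, some resemble both classes, and some may be planted to connect the classes [3]. Gong *et al.* [1] called an example that transmits labels between classes a *bridge point*. Their method, label prediction via deformed graph Laplacian (LPDGL), weakens such points by adding a degree-dependent diagonal term to the Laplacian.

Their work raises a basic question. If the labels become smooth once a few unknown examples are removed, can an efficient learner do nearly as well as one that knows which examples to remove?

### A. Semisupervised Learning With Bridge Points

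Let $\mathcal G=\langle\mathcal V,\mathcal E\rangle$ be a graph with $n\ge2$ vertices, positive rational weights $\omega_e$, and an unknown labeling $y:\mathcal V\to\{1,-1\}$. After these are fixed, $l$ vertices are drawn independently from an arbitrary distribution $P$, and their labels are revealed. The learner sees $\mathcal G$ and this sample. It returns $h:\mathcal V\to\{1,-1\}$, whose error is $\mathrm{err}(h)=P\{v:h(v)\ne y(v)\}$.

An edge is *cut* if its ends have different labels. For $S\subseteq\mathcal V$, write $s=|S|$. Let $c_S$ be the number of components of $\mathcal G-S$, and let $\mathrm{cut}_S$ be its number of cut edges. Define

$$\Phi_S=\sum_{e\text{ cut in }\mathcal G-S}\omega_eR_e(\mathcal G-S)\le \mathrm{cut}_S \tag{1}$$

where $R_e$ is the effective resistance between the ends of $e$. For $S=\emptyset$, this is the resistance-weighted cutsize, which governs the optimal mistake bound on a weighted graph up to logarithms [4].

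We regard $S$ as the set of bridge points. Nothing is assumed about their labels or the edges at them. A learner that is told $S$ can attain an error of order

$$\frac{(s+\Phi_S+c_S)\log n}{l}. \tag{2}$$

Searching through all candidates for $S$ also attains (2), but takes time $n^{s+O(1)}$. Ignoring $S$ can make the bound useless, since one bridge point can raise $\Phi_\emptyset$ from zero to $\Omega(n)$.

### B. Motivation and Contribution

The *price* of the bridge points is the factor by which an efficient learner's bound exceeds (2). We obtain four results.

1) On every weighted graph, the price is $O(1+s/t)$ in time $2^t\,\mathrm{poly}(n,l)$ (Theorem 5). In particular, $O(\log n)$ arbitrary bridge points cost only a constant factor in polynomial time.
2) With $\mathrm{cut}_S$ in place of $\Phi_S$, the polynomial-time price is at most $s^{1/3}$ up to logarithms (Theorem 8).
3) The attainable exponents of that price are exactly the attainable approximation exponents for agnostic learning of disjunctions (Theorem 10). That problem goes back to [5], and the best published exponent we know is $1/3$ [6], [9].
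4) LPDGL can misclassify every unlabeled example of one class because of a single bridge point (Theorem 11). No other choice of quadratic regularizer restores a polynomial energy bound (Theorem 13).

The learner in 1) uses the labels to decide which vertices to delete. Its analysis rests on a property of forests: along most paths between opposite labels, the most congested vertex is a bridge point.

## II. Transduction by Vertex Deletion

A *random spanning forest* consists of one spanning tree of each component, drawn with probability proportional to the product of its weights. It can be sampled in polynomial time. We need two standard facts.

*Lemma 1 (Kirchhoff and Rayleigh [7]):* An edge $e$ belongs to a random spanning forest with probability $\omega_eR_e$. Deleting other edges, or vertices other than the ends of $e$, cannot decrease $R_e$.

*Lemma 2 (Occam Bound [8]):* Let $\{h_j\}$ be a countable family of classifiers chosen independently of the sample, with weights $\pi_j>0$ such that $\sum_j\pi_j\le1$. With probability at least $1-\delta$, every $h_j$ that agrees with the sample satisfies $\mathrm{err}(h_j)\le\ln(1/(\pi_j\delta))/l$.

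*Definition 1 (Load and Peak):* Given a family of paths, the *load* of a vertex is the number of paths containing it. The *peak* of a path is a vertex of largest load on that path, with ties broken arbitrarily.

One *run* of the learner starts with $T=\emptyset$ and repeats the following round.

1) Draw a random spanning forest $F$ of $\mathcal G-T$.
2) Find a maximum family $\mathcal P$ of edge-disjoint paths in $F$ from positively labeled to negatively labeled vertices. Put $\lambda=|\mathcal P|$. By Menger's theorem, also find $\lambda$ edges that separate the two labeled sets in $F$.
3) Remove these edges, and add the vertices of $T$ as isolated vertices. Give each resulting tree the label it contains, or $1$ if it contains none. Record this classifier with the score $2|T|+c_T+\lambda$.
4) If $\lambda=0$, stop. Otherwise, choose a path of $\mathcal P$ uniformly at random and add its peak to $T$.

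A run has at most $n$ rounds, and every recorded classifier agrees with the sample. Given an integer $t\ge1$ and $\delta\in(0,1)$, the learner makes $\rho=2^t\lceil\ln(2/\delta)\rceil$ independent runs. It returns a classifier of least score. It does not need to know $s$ or $\Phi_S$.

### A. Robustness Analysis

Deleting a vertex outside $S$ may increase the resistances enormously. The next lemma shows that step 4) rarely does so, however long the paths are.

*Lemma 3:* Let $\mathcal P$ be a family of edge-disjoint paths in a forest $F$, each joining vertices of different labels. Let $X$ be the set of cut edges of $F$ with both ends outside $S$. At most $4(s+|X|)$ paths of $\mathcal P$ have their peak outside $S$.

*Proof:* Let $Z$ consist of the vertices of $S$ in $F$ and one end of every edge in $X$. Every path contains a cut edge, so every path meets $Z$.

Form $Z^*$ by adding to $Z$ each vertex $v$ such that at least three of the branches of $F$ at $v$ meet $Z$. Consider the union of all paths of $F$ between vertices of $Z$. Its leaves lie in $Z$, and the added vertices have degree at least three in it. Hence

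$$|Z^*|\le2|Z|\le2(s+|X|). \tag{3}$$

Every vertex $v$ of load at least three lies in $Z^*$. Indeed, edge-disjoint paths through $v$ use different branches at $v$, and if $v\notin Z$, each of them meets $Z$ in one of its own branches.

Next, at most $|Z^*|$ paths contain two vertices of $Z^*$. To see this, select from each such path a subpath between two vertices of $Z^*$, and view it as an edge of a multigraph on $Z^*$. A cycle in this multigraph would give a nonempty set of edges of $F$ in which all degrees are even. A forest has no such set, so the multigraph is acyclic.

Now take a path whose peak $v$ lies outside $S$. At most $|X|$ paths use an edge of $X$. Any other path contains some $u\in S$, and there are two cases.

- If $v$ has load at most two, then so does $u$. This accounts for at most $2s$ paths.
- Otherwise, the path contains the distinct vertices $u,v\in Z^*$.

By (3), the total is at most $|X|+2s+2(s+|X|)\le4(s+|X|)$. ∎

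*Lemma 4:* Fix the sample, the set $S$, and $\alpha\ge1$. Put $\Lambda=8\alpha(s+\Phi_S+1)$. With probability at least $2^{-(s+1)/\alpha}$, a run contains a round with $T\subseteq S$ and $\lambda\le\Lambda$.

*Proof:* Condition on any history that leads to a round with $T\subseteq S$. Since $\mathcal G-S$ is a subgraph of $\mathcal G-T$, Lemma 1 gives

$$\mathbb E|X|=\sum_{e\text{ cut in }\mathcal G-S}\omega_eR_e(\mathcal G-T)\le\Phi_S. \tag{4}$$

Call the round *fatal* if $\lambda>\Lambda$ and the chosen peak lies outside $S$. By Lemma 3 and (4), this has conditional probability at most

$$\frac{4(s+\Phi_S)}{\Lambda}\le\frac1{2\alpha}. \tag{5}$$

A round that is not fatal either has $\lambda\le\Lambda$ or adds a new vertex of $S$ to $T$. The latter can happen at most $s$ times. Backward induction on $|T|$ therefore gives a success probability of at least $(1-1/(2\alpha))^{s+1}$. Finally, $1-x/2\ge2^{-x}$ for $x\in[0,1]$. ∎

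### B. Generalization Risk

*Theorem 5:* For every $\mathcal G$, $y$, $P$, and $S$, put $\alpha=\max\{1,(s+1)/t\}$. With probability at least $1-\delta$, the returned classifier satisfies

$$\mathrm{err}(h)\le\frac{\big[8\alpha(s+\Phi_S+1)+2s+c_S\big]\ln(4n)+\ln(4\rho/\delta)}{l}. \tag{6}$$

The running time is $\rho$ times a polynomial in the input size.

*Proof:* By Lemma 4, each run succeeds with probability at least $2^{-t}$. Thus some run succeeds with probability at least $1-\delta/2$. For $T\subseteq S$ we have $c_T\le c_S+s-|T|$. The least score is then at most $\Lambda+2s+c_S$, which is the bracket in (6).

It remains to convert a score into an error bound. We may suppose that an independent forest $F_{r,T}$ is drawn before the sample for every run $r$ and every set $T$. This does not change the learner's distribution, because a run never repeats a set $T$. Add the vertices of $T$ to this forest as isolated vertices, and root each tree at its first vertex.

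A classifier is now determined by $r$, $T$, and a set $A$. The set $A$ consists of the negative roots and the vertices whose value differs from their parent's. For a recorded classifier, $|A|\le\lambda+|T|+c_T$. Thus $k=|T|+|A|$ is at most its score.

There are at most $(2n)^k$ pairs $(T,A)$ of total size $k$. The weights $(2\rho)^{-1}(4n)^{-k}$ therefore sum to at most one over all triples $(r,T,A)$. Lemma 2, with confidence parameter $\delta/2$, gives (6). ∎

*Remark 1:* The learner does not depend on $S$, so (6) holds for the best $S$. Taking $t=s+1$ recovers (2). Taking $t=\lceil\log_2n\rceil$ gives polynomial time and

$$\mathrm{err}(h)=O\!\left(\min_S\frac{(s+\log n)(s+\Phi_S+1)+c_S\log n+\log(1/\delta)}{l}\right). \tag{7}$$

## III. The Price in Polynomial Time

This section ignores the weights and measures smoothness by $\mathrm{cut}_S$. For a finite set $U$ and $K\subseteq U$, the *disjunction* $K$ assigns $1$ to a subset $x\subseteq U$ if $x\cap K\ne\emptyset$, and $-1$ otherwise.

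### A. Reduction to Disjunctions

Put $b=s+1+\mathrm{cut}_S$. The learner tries all of the polynomially many values of $(s,b)$, so consider the correct one.

Give every vertex the cost $b/(s+1)$ and every edge the cost one. By a minimum cut computation, find a cheapest pair of a vertex set $U$ and an edge set $D$ whose removal separates the positive from the negative labeled vertices. Labeled vertices may themselves be removed. The set $S$ and the cut edges of $\mathcal G-S$ form a solution of cost at most $2b$. Hence

$$|U|\le2(s+1),\qquad |D|\le2b. \tag{8}$$

Call the components of $\mathcal G-U-D$ *pockets*. The sampled vertices in a pocket all have the same label, which we assign to the pocket. For a pocket $Q$, let $x_Q$ be its set of neighbors in $U$.

*Lemma 6:* Some disjunction $K\subseteq U$, applied to the sets $x_Q$, errs on at most $6b+c_S$ labeled pockets. At most $6b$ of these are negative.

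*Proof:* Take $K=\{u\in U\setminus S:y(u)=1\}$. Call a pocket *irregular* if it contains a vertex of $S$, an end of a cut edge of $\mathcal G-S$, or an end of an edge in $D$. By (8), at most $s+2\,\mathrm{cut}_S+4b\le6b$ pockets are irregular.

The labeling $y$ is constant on any other pocket $Q$. All outside neighbors of $Q$ lie in $U$, and those not in $S$ have the label of $Q$. If $Q$ is negative, then $x_Q$ misses $K$. If $Q$ is positive, then $x_Q$ meets $K$ unless $x_Q\subseteq S$. In that case $Q$ is a component of $\mathcal G-S$, which happens for at most $c_S$ pockets. ∎

Suppose a rule $\varphi$ on subsets of $U$ errs on $e$ labeled pockets. Predict $\varphi(x_Q)$ on every pocket, reverse the prediction on those $e$ pockets, and memorize the sampled labels in $U$. The resulting classifier agrees with the sample. Given $\mathcal G$, it has a prefix-free description of

$$O\big((b+e)\log n+|\varphi|\big) \tag{9}$$

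bits, where $|\varphi|$ is the description length of the rule. The learner returns the classifier with the shortest description among all its trials. Lemma 2, with weights $2^{-\text{length}}$, bounds its error.

*Lemma 7 (Partial Red-Blue Set Cover [9, Th. 1.3 and App. A]):* Consider $m$ subsets of a universe of $N$ red and blue elements, and a feasible target $k$. In polynomial time, one can find a subfamily that covers at least $k$ blue elements and at most $m^{1/3}\mathrm{polylog}(m+N)$ times the least possible number of red elements.

*Theorem 8:* There is a polynomial-time learner such that, for every $\mathcal G$, $y$, $P$, and $S$, with probability at least $1-\delta$,

$$\mathrm{err}(h)=O\!\left(\frac{(s+1)^{1/3}(s+1+\mathrm{cut}_S)\,\mathrm{polylog}(n)+c_S\log n+\log(1/\delta)}{l}\right). \tag{10}$$

*Proof:* Color the positive pockets blue and the negative pockets red. Let each $u\in U$ cover the labeled pockets adjacent to it. Apply Lemma 7 with every feasible target.

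One target is the number of blue pockets covered by the disjunction in Lemma 6. For that target, the output misses at most $6b+c_S$ blue pockets and covers at most $b(s+1)^{1/3}\mathrm{polylog}(n)$ red pockets. The claim follows from (9) and Lemma 2. ∎

In particular, if removing $S$ separates the classes, then $\tilde O((s^{4/3}+c_S)/\varepsilon)$ labels suffice for error $\varepsilon$.

### B. Equivalence With Agnostic Learning

We now show that the passage through disjunctions cannot be avoided.

*Definition 2:* A constant $\theta\in[0,1]$ is *attainable for graphs* if there are a randomized polynomial-time learner and a constant $C$ such that, for all unweighted $\mathcal G$ and all $y$, $P$, $S$, and $l$,

$$\mathbb E\,\mathrm{err}(h)\le C\log^C(2n)\,\frac{(s+1)^\theta(s+\mathrm{cut}_S+c_S)+(s+1)^C}{l}. \tag{11}$$

It is *attainable for disjunctions* if there are a learner and a constant $C$ with the following property. Given examples from any distribution on $\{0,1\}^m\times\{1,-1\}$, the learner runs in time $\mathrm{poly}(m,1/\varepsilon)$. With probability at least $2/3$, it returns a circuit of error at most

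$$Cm^\theta\log^C(2m)\cdot\mathrm{opt}+\varepsilon \tag{12}$$

where opt is the least error of a disjunction.

Both directions use boosting with Bregman projections [10]. We include the short proof.

*Lemma 9:* Let $\Omega$ be a finite list of labeled examples, and let $M\le|\Omega|$ be a positive integer. Suppose that, for every distribution on $\Omega$ with all probabilities at most $1/M$, a subroutine returns a classifier of error at most $2/5$. Then $O(\log(2|\Omega|))$ calls, with polynomial additional work, yield a majority vote that errs on fewer than $M$ examples.

*Proof:* Start with the uniform distribution $p_1$. After call $j$, double the probabilities of the misclassified examples and normalize, obtaining $q_j$. Let $p_{j+1}$ be the relative-entropy projection of $q_j$ onto the allowed distributions. It equals $\min\{1/M,aq_j\}$ for a normalizing constant $a$.

Suppose that at least half of the first $J$ classifiers err on each of $M$ examples. Let $r$ be uniform on those examples, and let $r_j$ be the error of classifier $j$ under $r$. The Pythagorean inequality gives

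$$\mathrm{KL}(r\|p_{j+1})\le\mathrm{KL}(r\|q_j)\le\mathrm{KL}(r\|p_j)-r_j\ln2+\ln(7/5).$$

Summing yields $J(\tfrac12\ln2-\ln\tfrac75)\le\ln|\Omega|$. This fails once $J>100\ln|\Omega|$. ∎

The error of a proposed classifier on $\Omega$ can be computed. A subroutine that succeeds with constant probability can therefore be repeated until it succeeds. Below, we abandon a trial after a sufficiently large polynomial number of repetitions.

*Theorem 10:* A constant $\theta$ is attainable for graphs if and only if it is attainable for disjunctions.

*Proof: 1) From disjunctions to graphs.* Let $\Omega$ be the list of labeled pockets, and pad $U$ to size $m=2(s+1)$. Let $a$ be the coefficient of opt in (12), and put $M=\lceil5a(6b+c_S)\rceil$. The learner tries all values of $M\le|\Omega|$, and also a constant rule, which handles $M>|\Omega|$.

By Lemma 6, every distribution allowed in Lemma 9 has $\mathrm{opt}\le1/(5a)$. With $\varepsilon=1/5$, the disjunction learner returns a circuit of size $\mathrm{poly}(s+1)$ and error at most $2/5$. Except with probability $1/l$, boosting gives a rule $\varphi$ with fewer than $M$ errors and $|\varphi|\le\mathrm{poly}(s+1)\log(2n)$. Substituting in (9) and integrating the tail bound of Lemma 2 gives (11).

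*2) From graphs to disjunctions.* We first build a subroutine for Lemma 9. Let $p$ be an explicitly given distribution on labeled subsets of $\{1,\dots,m\}$. Suppose that a disjunction $K$ has error at most $\eta$ under $p$, where $\eta$ is fixed below. If a class has mass at most $2/5$, return a constant. Otherwise, let $p_+$ and $p_-$ be the class-conditional distributions.

Draw $N$ independent triples $(x_j,x_j',\sigma_j)$ as follows. The sign $\sigma_j$ is uniform. If $\sigma_j=1$, draw $x_j\sim p_+$ and $x_j'\sim p_-$ independently. If $\sigma_j=-1$, exchange their roles. Call $j$ *noisy* if $K$ misclassifies either member. The number $Z$ of noisy indices satisfies $\mathbb EZ\le5\eta N/2$.

Build a graph with hubs $u_i,u_i'$ for $i\le m$, and a path $a_j-v_j-a_j'$ for each $j\le N$. Join $a_j$ to $u_i$ for all $i\in x_j$. Join $a_j'$ to $u_i'$ for all $i\in x_j'$. Label it as follows.

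- Set $y(u_i)=1$, $y(u_i')=-1$, and $y(v_j)=\sigma_j$.
- If $j$ is not noisy, set $y(a_j)=y(a_j')=\sigma_j$.
- If $j$ is noisy, set $y(a_j)=1$ and $y(a_j')=-1$.

Take $S=\{u_i,u_i':i\notin K\}$. In $\mathcal G-S$, a path that is not noisy is attached to at least one hub, and only to hubs of its own label. A noisy path contributes exactly one cut edge and at most one extra component. Therefore

$$s\le2m,\qquad s+\mathrm{cut}_S+c_S\le2m+2Z. \tag{13}$$

Let $P$ be uniform on $v_1,\dots,v_N$, and take $l=N/100$. The graph and the sampled labels can be generated without knowing $K$. By (11) and (13), the expected error of the graph learner is at most

$$100C\log^C(4m+6N)\,\frac{(2m+1)^\theta(2m+5\eta N)+(2m+1)^C}{N}. \tag{14}$$

Choose $N$ to be a sufficiently large polynomial in $m$ that is divisible by $100$. Then choose $\eta=1/(C'm^\theta\log^C(2m))$ with $C'$ sufficiently large. This makes (14) at most $0.04$.

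Next, we turn the graph learner into a classifier of single examples. Draw a uniform index $I$, the triples with $j\ne I$, the sampled indices, and the learner's random bits. Also draw $x^\circ\sim p_-$ and a uniform sign $\tau$. Fix all these choices.

On input $x$, set $(x_I,x_I')=(x,x^\circ)$ if $\tau=1$, and $(x_I,x_I')=(x^\circ,x)$ otherwise. If $I$ is a sampled index, output $\tau$. Otherwise, run the graph learner and output $\tau h(v_I)$.

For $x\sim p_+$, this is the preceding experiment with $\sigma_I=\tau$. The index $I$ is sampled with probability at most $0.01$, so the expected error is at most $0.05$. For $x\sim p_-$, the pair $(x_I,x_I')$ consists of two independent draws from $p_-$ and is independent of $\tau$. The output is then a uniform sign.

The expected error under $p$ is thus at most $0.05+(3/5)(1/2)=0.35$. By Markov's inequality, the fixed choices give error at most $2/5$ with probability at least $1/8$. The classifier is a circuit of size $\mathrm{poly}(m)$, which completes the subroutine.

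Finally, draw a list $\Omega$ of $N_0$ examples from the distribution to be learned. With probability at least $9/10$, an optimal disjunction errs on $e\le10\,\mathrm{opt}\,N_0$ of them. For $M=\max\{1,\lceil e/\eta\rceil\}$, the subroutine applies to every distribution allowed in Lemma 9. Try all $M\le N_0$ and a constant classifier, and keep the result of least empirical error. That error is at most $10\,\mathrm{opt}/\eta$.

Every candidate is described by $\mathrm{poly}(m)\log(2N_0)$ bits. For a suitable $N_0=\mathrm{poly}(m,1/\varepsilon)$, Hoeffding's inequality and a union bound put all true errors within $\varepsilon$ of the empirical errors with probability $9/10$. Allowing probability $1/10$ for an abandoned trial proves (12). ∎

*Remark 2:* One might hope that bridge points add only a polynomial in $s$ to the usual bound. Since $\Phi_S\le\mathrm{cut}_S$, such a guarantee would make $\theta=0$ attainable. It would therefore give a polylogarithmic approximation for agnostic learning of disjunctions.

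## IV. Related Work

Minimum cuts [11], harmonic functions [2], and the graph perceptron [12] rely on labels that vary little across edges. Cesa-Bianchi *et al.* [4] used random spanning trees to obtain the resistance-weighted bound, and we take this device from them. Their bound charges for the cut edges at a bridge point, whereas (6) does not depend on those edges. The robustness analysis in [1] concerns the loss at nearby inputs and does not address bridges.

Vertex separators have been studied statistically. Kleinberg [13] and Feige and Mahdian [14] bounded the VC dimension of the sets obtained by deleting a few vertices. These bounds control sample size, but do not themselves give a learner that runs in time polynomial in $s$.

The closest earlier work is that of Balcan *et al.* [15] on two-sided disjunctions. Their non-indicator variables act as bridge points in an unweighted graph that has no cut edges once they are removed. The idea of looking for such vertices on paths between opposite labels appears there. Theorem 5 allows arbitrary weights and remaining cut edges. Even for exact separation, we know of no earlier polynomial-time, distribution-free bound for passive learning that is subquadratic in $s$, as (10) is.

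Repeating a sequence of random choices until none is wrong is a classical technique [16], [17]. Lemma 3 is what makes it applicable here. Other work on corrupted graphs treats geometric models [18] or active queries [19].

Awasthi *et al.* [6] obtained the ratio $O(m^{1/3+\epsilon})$ for agnostic learning of disjunctions. Chlamtáč *et al.* [9] obtained the covering algorithm of Lemma 7, and the exponent in (10) comes from their result. Diakonikolas *et al.* [20] study tradeoffs between ratio and running time. Our contribution to this line is the reduction in both directions.

## V. Comparison on Synthetic Graphs

This section compares vertex deletion with quadratic regularization on two explicit families. Both comparisons are proved rather than simulated.

### A. One Bridge Point

Let $\mathbf L$ be the Laplacian, $\mathbf D$ the degree matrix, and $\upsilon$ the volume of the graph. Let the diagonal matrix $\mathbf J$ indicate the labeled vertices, and let $\mathbf y$ hold their labels, with zeros elsewhere. LPDGL [1] predicts the sign of

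$$\mathbf f=[\mathbf J+\beta\mathbf L+\gamma(\mathbf I-\mathbf D/\upsilon)]^{-1}\mathbf y. \tag{15}$$

Take a positive star with $n_+=3k$ leaves and a negative star with $n_-=k$ leaves, both with unit weights. Join a bridge point $z$ to every leaf with weight $8$. For $S=\{z\}$, we have $\Phi_S=0$ and $c_S=2$, so (7) is $O(\log n/l)$. Each edge at $z$ has $\omega_eR_e\ge8/9$, so $\Phi_\emptyset\ge8k/9$.

*Theorem 11:* Suppose the labeled vertices are $l_+\ge1$ positive leaves and $l_-\le l_+/2$ negative leaves. For all $\beta>0$ and $\gamma\ge0$, LPDGL misclassifies every unlabeled negative leaf.

*Proof:* Put $q_v=(\gamma/\beta)(1-d_v/\upsilon)\ge0$, where $d_v$ is the degree. Use the subscripts $\pm$ for the two centers. By (15), a leaf satisfies

$$f_v=A_v(8f_z+f_\pm)+g\,\mathbf y_v \tag{16}$$

where $0<A_v\le1/9$ and $g>0$ is common to all leaves.

Let $\Sigma_\pm$ and $B_\pm$ be the sums of $f_v$ and $A_v$ over the leaves of each star. The center equations give $f_\pm=\Sigma_\pm/(n_\pm+q_\pm)$. Summing (16) yields

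$$\Sigma_\pm=a_\pm(8B_\pm f_z\pm gl_\pm),\qquad a_\pm=\Big(1-\frac{B_\pm}{n_\pm+q_\pm}\Big)^{-1}\in[1,9/8].$$

The equation at $z$ becomes

$$(4k+q_z/8-8a_+B_+-8a_-B_-)f_z=g(a_+l_+-a_-l_-). \tag{17}$$

The right side is positive and at least $7gl_-/8$. Since $8a_\pm B_\pm\le n_\pm$ and $q_z\le q_-$, the coefficient on the left lies in $[0,4(k+q_-)]$. Hence $f_z>0$, and

$$8f_z\ge\frac{7gl_-}{4(k+q_-)},\qquad f_-\ge-\frac{9gl_-}{8(k+q_-)}.$$

Thus $8f_z+f_->0$. By (16), every unlabeled negative leaf receives a positive value. ∎

The conclusion holds, for example, when half of the leaves of each class are labeled.

### B. Arbitrary Quadratic Regularizers

One could try to repair (15) with another positive definite matrix $\mathbf M$ computed from the graph. Margin bounds for such a regularizer, as in [12], are proportional to the normalized energy

$$\Gamma(\mathbf M,y,S)=\max_v(\mathbf M^{-1})_{vv}\cdot\min\{\mathbf f^T\mathbf M\mathbf f:\ y(v)f_v\ge1\text{ for all }v\notin S\}. \tag{18}$$

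For $x,K\subseteq\{1,\dots,m\}$, let $\mathrm{top}(x,K)$ be the largest element of $(x\cap K)\cup\{0\}$. The discrepancy bound of [21], with the equivalence of margin and discrepancy in [22], gives the following.

*Lemma 12 [21], [22]:* If vectors satisfy $(-1)^{\mathrm{top}(x,K)}\langle\mathbf u_x,\mathbf w_K\rangle\ge1$ for all $x$ and $K$, then $\max_x\|\mathbf u_x\|\max_K\|\mathbf w_K\|\ge2^{\Omega(m^{1/3})}$.

*Theorem 13:* For every $m$, there is a weighted graph with $2^m+m+1$ vertices and the following property. For every positive definite $\mathbf M$, some $y$ and $S$ satisfy

$$s+\Phi_S+c_S\le2m+2,\qquad\Gamma(\mathbf M,y,S)\ge2^{\Omega(m^{1/3})}. \tag{19}$$

*Proof:* Take hubs $u_0,\dots,u_m$ and one vertex for each $x\subseteq\{1,\dots,m\}$. For $i\in x\cup\{0\}$, join $x$ to $u_i$ with weight $2^{mi}$. Given $K\subseteq\{1,\dots,m\}$, put $S=\{u_i:i\ge1,\ i\notin K\}$. Set $y(u_i)=(-1)^i$ and $y(x)=(-1)^{\mathrm{top}(x,K)}$.

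The graph $\mathcal G-S$ is connected, so Lemma 1 gives $\sum_e\omega_eR_e\le2^m+m$ in it. The heaviest remaining edge at $x$ is not cut. Its resistance is at least the reciprocal of the weighted degree of $x$, so it has $\omega_eR_e\ge1-2^{-m}$. These $2^m$ edges contribute at least $2^m-1$ to the sum. Hence $\Phi_S\le m+1$, which proves the first inequality for every $K$.

Let $\mathbf f_K$ attain the minimum in (18). Apply Lemma 12 to $\mathbf u_x=\mathbf M^{-1/2}\mathbf e_x$ and $\mathbf w_K=\mathbf M^{1/2}\mathbf f_K$. This proves the second inequality for some $K$. ∎

On this family, (7) is $O(m^2/l)$. Theorem 13 rules out comparable bounds based on (18). It is not a lower bound on the error of every kernel method.

## VI. Conclusion

This paper has shown that bridge points with arbitrary edges and weights can be tolerated on any weighted graph. Deleting congested vertices of random spanning forests preserves the effective-resistance bound within a factor $O(1+s/\log n)$ in polynomial time. The deletions use the labels, and no quadratic regularizer fixed in advance has a comparable energy bound.

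When smoothness is measured by the number of cut edges, the exponent of the price equals the approximation exponent for agnostic learning of disjunctions, and it is at most $1/3$. Two questions remain open. We have not proved that this common exponent is positive. We also do not know whether the factor for $\Phi_S$ can be reduced to $s^{1-\epsilon}$ in polynomial time.

## References

[1] C. Gong, T. Liu, D. Tao, K. Fu, E. Tu, and J. Yang, "Deformed graph Laplacian for semisupervised learning," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 26, no. 10, 2015.

[2] X. Zhu, Z. Ghahramani, and J. Lafferty, "Semi-supervised learning using Gaussian fields and harmonic functions," in *Proc. ICML*, 2003.

[3] N. Carlini, "Poisoning the unlabeled dataset of semi-supervised learning," in *Proc. USENIX Security Symp.*, 2021.

[4] N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella, "Random spanning trees and the prediction of weighted graphs," *J. Mach. Learn. Res.*, vol. 14, 2013.

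[5] M. Kearns, R. Schapire, and L. Sellie, "Toward efficient agnostic learning," *Mach. Learn.*, vol. 17, 1994.

[6] P. Awasthi, A. Blum, and O. Sheffet, "Improved guarantees for agnostic learning of disjunctions," in *Proc. COLT*, 2010.

[7] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge Univ. Press, 2016.

[8] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, "Occam's razor," *Inf. Process. Lett.*, vol. 24, 1987.

[9] E. Chlamtáč, Y. Makarychev, and A. Vakilian, "Approximating red-blue set cover and minimum monotone satisfying assignment," arXiv:2302.00213, 2023.

[10] B. Barak, M. Hardt, and S. Kale, "The uniform hardcore lemma via approximate Bregman projections," in *Proc. SODA*, 2009.

[11] A. Blum and S. Chawla, "Learning from labeled and unlabeled data using graph mincuts," in *Proc. ICML*, 2001.

[12] M. Herbster and M. Pontil, "Prediction on a graph with a perceptron," in *Proc. NIPS*, 2006.

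[13] J. Kleinberg, "Detecting a network failure," in *Proc. FOCS*, 2000.

[14] U. Feige and M. Mahdian, "Finding small balanced separators," in *Proc. STOC*, 2006.

[15] M.-F. Balcan, C. Berlind, S. Ehrlich, and Y. Liang, "Efficient semi-supervised and active learning of disjunctions," in *Proc. ICML*, 2013.

[16] M. Kearns and M. Li, "Learning in the presence of malicious errors," *SIAM J. Comput.*, vol. 22, 1993.

[17] A. Becker, R. Bar-Yehuda, and D. Geiger, "Randomized algorithms for the loop cutset problem," *J. Artif. Intell. Res.*, vol. 12, 2000.

[18] M. Thorpe and B. Wang, "Robust certification for Laplace learning on geometric graphs," arXiv:2104.10837, 2021.

[19] M. Bressan, N. Cesa-Bianchi, T. d'Orsi, E. Esposito, and S. Lattanzi, "Active learning on adversarially corrupted graphs," arXiv:2607.04869, 2026.

[20] I. Diakonikolas, D. M. Kane, and L. Ren, "Faster algorithms for agnostically learning disjunctions and their implications," arXiv:2504.15244, 2025.

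[21] H. Buhrman, N. Vereshchagin, and R. de Wolf, "On computation and communication with small bias," in *Proc. IEEE Conf. Comput. Complexity*, 2007.

[22] N. Linial and A. Shraibman, "Learning complexity vs communication complexity," *Combin. Probab. Comput.*, vol. 18, 2009.
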